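# Correlation Decay, the Absence of Zeros and the Number of Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamarnik showed that the absence of complex zeros of pinned partition functions forces correlations to decay at distances $\omega(\log n)$, where $n$ is the number of nodes. His argument uses no bound on the degrees or on the number $K$ of colors, and he conjectured that the dependence on $n$ can be removed. We study this question for models with positive edge weights whose linear interpolation has no zeros in a disc of radius $r>1$, under every pinning of the nodes.

When the degrees and $K$ may grow, the logarithmic distance is optimal. We construct trees on which the color of one node is controlled from distance $(\frac12-o(1))\log n/\log r$, and for trees this is best possible up to a factor $2$. We also show that many colors are necessary. On every graph, the law of a single node becomes insensitive to the boundary at distance $O((\log K\log\log K)^2)$, whereas distance $\Omega(\log K)$ can be required in total variation. The upper bound rests on a Schottky type theorem, with quasi-polynomial dependence on $K$, for $K$ zero-free functions which are positive on the real axis and sum to one.

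## 1 Introduction

Deterministic approximation of partition functions relies mainly on two methods. One uses the decay of correlations [BG08], [Wei06]. The other, Barvinok's interpolation method [Bar16], [PR17], uses the absence of complex zeros. Gamarnik [Gam20] proved that if the second method succeeds for a model and for all of its pinned versions, then Strong Spatial Mixing (SSM) holds at distances $\omega(\log n)$. He noted that his argument does not reach distances $c\log n$ with small $c$, and conjectured that SSM holds at a rate independent of $n$.

Versions of the conjecture have since been proved. Regts [Reg23] obtained exponential SSM from zero-freeness for the hard-core model on hereditary families of bounded degree graphs. Shao and Ye [SY24] treated general two-spin systems. Both use Montel's theorem, which applies because with two colors a marginal probability, continued to the complex plane, omits the values $0$ and $1$. With more colors the value $1$ need not be omitted. Accordingly, the result of [Reg23] on graph homomorphisms also uses zero-freeness with respect to complex external fields. Multivariate zero-freeness is related to spectral independence in [CLV21], and recent results in the converse direction can be found in [PRR26], [SS26].

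Here we keep the generality of Gamarnik's argument: there is one interpolation variable, and neither the degrees nor the number $K$ of colors is bounded. We assume that the edge weights are positive, and that the interpolated partition function has no zeros in $|z|<r$ under every pinning of the nodes. We prove two results.

First, in this generality the distance $\omega(\log n)$ cannot be lowered to $o(\log n)$, however large $r$ is, and so the conjectured uniform SSM fails. In Theorem 3.2 a boundary at distance $(\frac12-o(1))\log n/\log r$ moves the probability of one color at one node of a tree from $o(1)$ to $1-o(1)$. This example has exponentially many colors. Fewer than $n$ colors suffice to make the two laws of the node asymptotically singular.

Second, the number of colors is the only obstruction for a single node. By Corollary 3.4, exponential decay sets in at distance $O((\log K\log\log K)^2)$, regardless of the size of the graph, its degrees and its smallest marginal probabilities. The examples show that the distance can be $\Omega(\log K)$. We do not close the gap between these two bounds.

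Both results concern the same analytic object. The marginal probabilities of a node extend to $K$ zero-free functions on a disc, positive on the real axis, with sum one. Correlations can persist only if these functions are very large off the real axis and cancel there. The examples produce such cancellation by splitting a matching polynomial into zero-free summands. Theorem 3.3 limits the cancellation that $K$ summands can achieve.

For fixed $K$, a bound with an unspecified constant can be deduced from Cartan's theorem on sums of zero-free functions [Car28]. The latest work on that theorem is by Eremenko, Xu and Zhang [EXZ26]. An effective theorem for curves omitting about twice as many hyperplanes as ours is due to Cherry and Eremenko [CE06]. We take the use of Wronskians, minimum modulus estimates and a growth lemma from [Car28], [EXZ26]. Removing one function at a time would lose a factor $K$ times over. The new ingredient is an induction of depth $O(\log K)$, which positivity makes possible.

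Section 2 defines the model and Section 3 states the results. Section 4 collects standard tools. The examples are constructed in Section 5, and the analytic theorem is proved in Section 6.

We end with some notation. We write $[K]=\{1,\dots,K\}$, and $\partial B(v,R)$ for the set of nodes at distance exactly $R$ from $v$. The closed disc with center $z$ and radius $s$ is $D(z,s)$, and $D_t=D(0,t)$. The letter $C$ denotes a positive constant which may change from line to line. It is absolute unless stated otherwise.

## 2 Decorated graphs and zero-freeness

As in [Gam20], a decorated graph $G$ is a finite simple graph $(V,E)$ with a non-zero vector $a^u\in[0,\infty)^K$ at each node and a symmetric $K\times K$ matrix $A^{(u,v)}$ on each edge. *Throughout, these matrices have strictly positive entries.* The list of $u$ is the support of $a^u$.

A *pinning* is a map $\eta:\Lambda\to[K]$, $\Lambda\subset V$, which gives each node of $\Lambda$ a color from its list. The set $\Lambda$ may be empty. The Type II interpolation of [Gam20] under the pinning $\eta$ is
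$$Z^\eta(z)=\sum_{\phi:V\to[K],\ \phi|_\Lambda=\eta}\ \prod_{u\in V}a^u_{\phi(u)}\prod_{(u,v)\in E}\Big(1+z\big(A^{(u,v)}_{\phi(u),\phi(v)}-1\big)\Big).$$
If $\sigma$ is a pinning of a set disjoint from $\Lambda$, its conditional Gibbs probability is $\mu(\sigma\mid\eta)=Z^{\eta\cup\sigma}(1)/Z^\eta(1)$.

Given $r>1$, we call $G$ **$r$-zero-free** if $Z^\eta(z)\ne0$ for every pinning $\eta$ and all $|z|<r$. Since $Z^\eta$ has degree at most $|E|$, the coefficient of $z^k$ in $\log Z^\eta$ then has modulus at most
$$|E|\,r^{-k}/k,\qquad k\ge1.\tag{1}$$
So the Taylor polynomial of order $O(\log n)$ approximates every $\log Z^\eta(1)$, as assumed in [Gam20].

One convention differs from [Gam20]. We pin by restricting the sum, as in [Reg23], while Gamarnik writes the pinning into the edge matrices before interpolating. His convention creates zeros even without interaction. Pinning a node of degree $4$ with two equally likely colors and all-ones matrices produces the factor $1+(1-z)^4$, which vanishes inside the unit disc. All our statements refer to the convention defined above, and Proposition 3.1 records Gamarnik's theorem in it.

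## 3 Strong Spatial Mixing. Main results

For a node $v$ and an integer $R\ge1$, the quantity studied in [Gam20], specialized to the set $\{v\}$, is
$$\rho_R(G,v)=\max_{j,\tau,\tau'}\big|\mu(\phi(v)=j\mid\tau)-\mu(\phi(v)=j\mid\tau')\big|,$$
where $\tau,\tau'$ are pinnings of $\partial B(v,R)$.

We also use the total variation version. Let $\delta_R(G,v)$ be the largest total variation distance between the laws of $\phi(v)$ under two pinnings of a common set $\Lambda\not\ni v$ which agree at all nodes at distance less than $R$ from $v$. Clearly $\rho_R\le\delta_R$.

The benchmark is the following explicit form of Gamarnik's theorem.

**Proposition 3.1** (after [Gam20]). *Let $G$ be $r$-zero-free and let $\sigma$ be a pinning of $S\subset V$. Let $\eta,\eta'$ be pinnings of a set disjoint from $S$ which agree at all nodes at distance less than $R$ from $S$. Then*
$$\Big|\log\frac{\mu(\sigma\mid\eta)}{\mu(\sigma\mid\eta')}\Big|\le\frac{4|E|\,r^{-R}}{1-1/r}.$$

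On trees this gives decay at distance $\log n/\log r+\omega(1)$. Our first result shows that at most a factor $2$ can be gained.

**Theorem 3.2.** *Let $r>1$ and $R\ge1$, and let $q\ge2$ be even. Consider the tree with $n=qR+1$ nodes formed by $q$ paths of length $R$ leaving a node $v$.*

*(a) It has an $r$-zero-free decoration with $K=q+2$ colors such that*
$$\delta_R(G,v)\ge1-\frac{32\,r^{2R}}{q-1}.$$

*(b) If $q-1\ge256\,r^{2R}$, it has an $r$-zero-free decoration with $K=2^q+3$ colors such that*
$$\rho_R(G,v)\ge1-\frac{3\,r^R}{\sqrt{q-1}}.$$

*In both cases all entries of the edge matrices lie in $[1-1/r,\,1+1/r]$.*

Take $q\sim Rr^{2R}$ and let $R\to\infty$. Then $R=(\frac12-o(1))\log n/\log r$, and both lower bounds tend to $1$.

Our main technical result is a statement about holomorphic functions. For two functions it is a form of Schottky's theorem.

**Theorem 3.3.** *For every $t<1$ there is a constant $C_t$ with the following property. Let $K\ge16$, and let $P_j$ be at most $K$ holomorphic functions on the open unit disc which have no zeros, are positive on $(-1,1)$, and satisfy $\sum_jP_j=1$. Then for every $j$,*
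$$\max_{D_t}\,\log|P_j|\le\exp\big(C_t(\log K\log\log K)^2\big).$$

**Corollary 3.4.** *For $1<r_1<r$ there is a constant $C=C(r,r_1)$ with the following property. If $K\ge16$ and $G$ is an $r$-zero-free decorated graph with at most $K$ colors, then for all $v$ and $R$,*
$$\delta_R(G,v)\le\exp\big(C(\log K\log\log K)^2\big)\,r_1^{-R}.$$

To compare the two results, fix $r$. Let $R^*(K)$ be the least $R$ such that $\delta_R(G,v)\le1/2$ for all $r$-zero-free graphs with at most $K$ colors and all their nodes. Theorem 3.2(a) and Corollary 3.4 give
$$\frac{\log K}{2\log r}-O(1)\le R^*(K)\le O\big((\log K\log\log K)^2\big).$$
In particular, a non-vanishing influence on one node from distance $c\log n$ requires at least $\exp((\log n)^{1/2-o(1)})$ colors. We expect that $R^*(K)$ has order $\log K$. We do not know whether polynomially many colors suffice in Theorem 3.2(b).

We now deduce the corollary from Theorem 3.3 and the locality lemma of the next section.

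*Proof of Corollary 3.4.* Constants here depend on $r$ and $r_1$. Take $\eta,\eta'$ as in the definition of $\delta_R$. For $j$ in the list of $v$ put
$$P_j(z)=Z^{\eta\cup\{v\mapsto j\}}(rz)/Z^\eta(rz),$$
and define $\tilde P_j$ in the same way from $\eta'$. These functions have no zeros in the unit disc and are real on the real axis. Also $P_j(0)=\tilde P_j(0)>0$. So Theorem 3.3 applies to both families.

Fix $t$ with $r_1/r<t<1$, and let $U$ be the bound which the theorem gives on $D_t$. Let $p_j$ be the larger of the two probabilities $P_j(1/r)$ and $\tilde P_j(1/r)$. Harnack's inequality, applied to $U-\log|P_j|$ or to $U-\log|\tilde P_j|$, gives
$$U-\log P_j(0)\le C\big(U+\log(1/p_j)\big).$$
Apply the Borel–Carathéodory inequality to $\log P_j$ and to $\log\tilde P_j$. It shows that $f_j=\log P_j-\log\tilde P_j$ satisfies $|f_j|\le C(U+\log(1/p_j))$ on $D_{r_1/r}$.

By Lemma 4.1, $f_j$ vanishes to order at least $R$ at the origin. The Schwarz lemma yields
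$$|P_j(1/r)-\tilde P_j(1/r)|\le p_j|f_j(1/r)|\le Cp_j\big(U+\log(1/p_j)\big)r_1^{-R}.$$
Now sum over $j$, using $\sum p_j\le2$ and $\sum p_j\log(1/p_j)\le2\log K$. ∎

The disc in Corollary 3.4 can be replaced by any bounded simply connected neighborhood of $[0,1]$ which is symmetric about the real axis. Let $\psi$ be its Riemann map with $\psi(0)=0$ and $\psi'(0)>0$. The same proof applies with $\psi(z)$ in place of $rz$ and with $r=1/\psi^{-1}(1)$.

## 4 Some preliminary results

The first lemma is the locality of Taylor coefficients which underlies [Gam20] and [Reg23]. We include a short proof.

**Lemma 4.1.** *For $\sigma,\eta,\eta'$ as in Proposition 3.1, the polynomial $Z^{\eta\cup\sigma}Z^{\eta'}-Z^{\eta'\cup\sigma}Z^\eta$ is divisible by $z^R$.*

*Proof.* Expanding the product over edges gives $Z^\eta=\sum_{F\subset E}z^{|F|}w^\eta(F)$, where $w^\eta(F)$ factorizes over the components of $(V,F)$.

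Suppose $|F_1|+|F_2|<R$, and let $V_0$ be the union of the components of $(V,F_1\cup F_2)$ which meet $S$. The pinnings $\eta$ and $\eta'$ agree on $V_0$. Obtain $F_1',F_2'$ by exchanging the parts of $F_1$ and $F_2$ outside $V_0$. Factorizing over $V_0$ and its complement gives
$$w^{\eta\cup\sigma}(F_1)\,w^{\eta'}(F_2)=w^{\eta'\cup\sigma}(F_1')\,w^\eta(F_2').$$
The exchange is an involution and preserves $|F_1|+|F_2|$. Hence all terms of degree less than $R$ cancel. ∎

*Proof of Proposition 3.1.* By Lemma 4.1, the Taylor series of $\log\big(Z^{\eta\cup\sigma}Z^{\eta'}/(Z^{\eta'\cup\sigma}Z^\eta)\big)$ has no terms of degree less than $R$. Bound the remaining terms by (1) and set $z=1$. ∎

Next is a standard minimum modulus estimate; compare [EXZ26, Lemmas 2.1 and 2.3].

**Lemma 4.2.** *Let $\frac12\le t\le1$, $0<w\le\frac18$ and $b\ge1$. Let $f$ be holomorphic near $D_t$, with $|f|\le1$ on $D_t$ and $\max_{D_{t-w}}|f|\ge e^{-b}$. Let $\mathcal Z(f)$ be the multiset of its zeros in $D_{t-w/2}$, and put $N=C_0b/w^3$ for a suitable absolute constant $C_0$. Then $|\mathcal Z(f)|\le N$. Moreover, if $z\in D_{t-w}$ is at distance at least $s\in(0,\frac12]$ from $\mathcal Z(f)$, then*
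$$|f(z)|\ge s^N,\qquad\Big|\frac{f'(z)}{f(z)}\Big|\le N+\sum_{a\in\mathcal Z(f)}\frac2{|z-a|}.$$

*Proof.* Take $z_*\in D_{t-w}$ with $|f(z_*)|\ge e^{-b}$. Write $f=g\prod_{a\in\mathcal Z(f)}B_a$, where $B_a(z)=t(z-a)/(t^2-\bar az)$. Then $|g|\le1$ on $D_t$ by the maximum principle. Also
$$1-|B_a(z_*)|^2=\frac{(t^2-|a|^2)(t^2-|z_*|^2)}{|t^2-\bar az_*|^2}\ge\frac{w^2}8,$$
so $|\mathcal Z(f)|\le16b/w^2$.

The function $-\log|g|$ is non-negative and harmonic on $D_{t-w/2}$, and is at most $b$ at $z_*$. By Harnack's inequality it is at most $Cb/w^2$ on $D_{t-w}$, and its gradient there is at most $Cb/w^3$. Finally, $|B_a(z)|\ge|z-a|/2$ and $|B_a'(z)/B_a(z)|\le2/|z-a|$. ∎

We record one consequence, obtained by comparing lengths of intervals.

**Remark 4.3.** Given one or two functions as in Lemma 4.2, there are a real point $x\in[-\frac14,\frac14]$ and a circle $|z|=t'$ with $t-2w\le t'\le t-w$, both at distance at least $w/(8N)$ from the sets $\mathcal Z(f)$.

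We write $W(f_1,\dots,f_p)$ for the Wronskian, and set the empty Wronskian equal to $1$. Jacobi's identity states that for a tuple $F$ of functions and two further functions $f,g$,
$$W(F)\,W(F,f,g)=W(F,f)\,W(F,g)'-W(F,f)'\,W(F,g).\tag{2}$$

## 5 Proof of Theorem 3.2

Both decorations come from one polynomial. Let $0<\epsilon\le1/16$ and $\beta=\sqrt{\epsilon/q}$, and let $\xi$ be a standard Gaussian random variable. For $I\subset[q]$ put
$$\Phi_I(x)=\mathbb E\prod_{u\in I}(1+\beta\xi x_u),\qquad\Phi=\Phi_{[q]}.$$
This is a matching polynomial of the complete graph. Indeed, Gaussian integration by parts gives the recursion of Heilmann and Lieb [HL72]: for $u\in I$,
$$\Phi_I=\Phi_{I\setminus\{u\}}+\beta^2x_u\sum_{u'\in I\setminus\{u\}}x_{u'}\,\Phi_{I\setminus\{u,u'\}}.$$
Suppose all $|x_u|\le1$. Induction on $|I|$ gives $|\Phi_I/\Phi_{I\setminus\{u\}}-1|\le2\beta^2q\le\frac12$. Hence
$$\Phi(x)\ne0\quad\text{whenever }\max_u|x_u|\le1.\tag{3}$$

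Let $\xi_1,\dots,\xi_q$ and $\omega_1,\dots,\omega_q>0$ be the nodes and weights of the Gauss quadrature for $\xi$. It is exact up to degree $2q-1$, so
$$\Phi(x)=\sum_j\omega_j\prod_u(1+\beta\xi_jx_u).\tag{4}$$
The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{q-1}$. Thus $|\xi_j|\le2\sqrt q$ and $|\beta\xi_j|\le\frac12$.

### The decorated tree

Put $\theta=1/r$ and index the paths by $u\in[q]$. Every node other than $v$ has the list $\{+,-\}$, with weights $\frac12,\frac12$. The list of $v$ consists of finitely many vectors $y\in[-1,1]^q$, with positive weights $a_y$ chosen below so that
$$\sum_ya_y\prod_u(1+y_ux_u)=\Phi(x).\tag{5}$$
Define $\chi_u(\pm)=\pm1$ and $\chi_u(y)=y_u$. Every edge of path $u$ carries the symmetric matrix
$$A_{i,j}=1+\theta\chi_u(i)\chi_u(j).$$

Fix a pinning and $|z|<r$. Sum out the unpinned nodes of path $u$, using
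$$\tfrac12\sum_{s=\pm1}(1+\alpha s)(1+\alpha's)=1+\alpha\alpha'.$$
When $v$ has color $y$, the path contributes $c_u(z)(1+y_ux_u)$. The factor $c_u$ does not depend on $y$. It is a positive constant times a product of terms $1\pm(\theta z)^\ell$ with $\ell\ge1$, so it does not vanish. If the path has no pinned node besides possibly $v$, then $x_u=0$. Otherwise $x_u=s(\theta z)^d$, where the first such node has sign $s$ and is at distance $d$ from $v$.

In all cases $|x_u|<1$. If $v$ is pinned, the partition function is a product of non-zero factors. If not, it equals $\Phi(x)\prod_uc_u(z)$, which is non-zero by (3). So (5) implies that $G$ is $r$-zero-free.

Let $\tau_+$ and $\tau_-$ pin all leaves to $+$ and to $-$, respectively. At $z=1$ they give $x=\pm(\theta^R,\dots,\theta^R)$. Since the odd moments of $\xi$ vanish, $\Phi$ takes the same value $\Phi_+$ at these two points, and
$$\Phi_+\ge\binom q2\beta^2\theta^{2R}=\frac{\epsilon(q-1)}{2r^{2R}}.\tag{6}$$

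### Part (a)

Take $\epsilon=1/16$. Give $v$ the $q$ colors $\beta\xi_j(1,\dots,1)$, with weights $\omega_j$. Then (5) is (4). The laws of $\phi(v)$ under $\tau_\pm$ are
$$\mu_\pm(j)=\omega_j(1\pm\beta\theta^R\xi_j)^q/\Phi_+.$$
Therefore
$$1-\delta_R\le\sum_j\sqrt{\mu_+(j)\mu_-(j)}=\frac1{\Phi_+}\sum_j\omega_j(1-\beta^2\theta^{2R}\xi_j^2)^{q/2}\le\frac1{\Phi_+},$$
and (6) proves the claim.

### Part (b)

Take $\epsilon=r^R/\sqrt{q-1}$, which is at most $1/16$ by assumption. Give $v$ the zero vector and all vectors $y\in\{-1,1\}^q$ as colors, with weights
$$a_0=1-\epsilon,\qquad a_y=2^{-q}\big(\Phi(y)-1+\epsilon\big).$$
These weights are positive. Indeed, (4), Jensen's inequality and the bound $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$ give
$$\log\Phi(y)\ge\sum_j\omega_j\sum_u(\beta\xi_jy_u-\beta^2\xi_j^2)=-\epsilon>\log(1-\epsilon).$$

Every multi-affine polynomial $F$ satisfies
$$F(x)=2^{-q}\sum_{y\in\{-1,1\}^q}F(y)\prod_u(1+y_ux_u),$$
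as one checks on monomials. Taking $F=\Phi-1+\epsilon$ gives (5).

The conditional probability that $v$ has color $0$ is $(1-\epsilon)/\Phi(x)$. Under $\tau_+$ it is at most $1/\Phi_+\le2\epsilon$, by (6). Now pin half of the leaves to $+$ and half to $-$. Then
$$\Phi(x)=\sum_j\omega_j(1-\beta^2\theta^{2R}\xi_j^2)^{q/2}\le1,$$
so the probability is at least $1-\epsilon$. Hence $\rho_R\ge1-3\epsilon$. ∎

## 6 Proof of Theorem 3.3

The main step turns a crude bound on a disc into a much better bound on a slightly smaller disc.

**Proposition 6.1.** *Let $\frac12\le t_*<t_*+\gamma<1$ and $M\ge K\ge16$, and put $m=\log M$. Let $h_j$ be at most $K$ functions which are holomorphic near $D_{t_*+\gamma}$, real on the real axis, and satisfy $|h_j'|\le M$ on $D_{t_*+\gamma}$. Suppose the functions $P_j=e^{h_j}$ sum to $1$. Then on $D_{t_*}$,*
$$\log|P_j|\le\exp\big(C\gamma^{-1}(\log K)^2\log^2(m/\gamma)\big).$$

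The plan is to group the $P_j$ into blocks whose sums have a Wronskian that is not too small. Two groupings can be combined when the corresponding derivatives $h_j'$ are far apart on some small disc (Lemma 6.3). If no such separation is available, many of the $h_j'$ are close on a large disc (Lemma 6.2). These can then be added to a grouping all at once (Lemma 6.4).

### Parameters and frames

Put
$$L=\lceil\log_{3/2}K\rceil,\quad J=\lceil\log_2m\rceil,\quad w=\frac\gamma{2(L+1)(J+4)},\quad Q=\frac mw,\quad\Gamma=Q^{C_3/w}.$$
The absolute constant $C_3$ is chosen last, and no constant in the lemmas below depends on it. Note that $K\le Q^{1/w}$. We shall prove that
$$\log|P_j|\le\Gamma^{L+2}\quad\text{on }D_{t_*}.\tag{7}$$
This implies the proposition, because $\log\Gamma^{L+2}\le C\gamma^{-1}L^2J\log Q$ and $Q\le Cm^3/\gamma$.

Since $P_j(0)\le1$, we always have $\log|P_j|\le M$. So we may assume $\Gamma^{L+2}\le M$. In particular $Q\le M$ and $1/M\le\gamma/2$.

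All radii $t$ below lie in $[t_*,t_*+\gamma/2]$. Lemma 4.2 will be used with the above $w$, with $b\le M^C$ and with $s\ge M^{-C}$. In this range
$$N\log(1/s)\le Q^Cb.\tag{8}$$

Let $X$ be a set of indices. A **frame** for $X$ on $D_t$ is a partition of $X$ into blocks $c$, together with a function $T_c$ for each block. We require that $T_c$ is a positive constant multiple of one of the $P_j$, $j\in c$, and that
$$|P_j|\le M^{-3K}|T_c|\quad\text{on }D_t\text{ for all }j\in c.\tag{9}$$
Put $S_c=\sum_{j\in c}P_j$. The *normalized Wronskian* of blocks $c_1,\dots,c_p$ is
$$\Delta=\frac{W(S_{c_1},\dots,S_{c_p})}{T_{c_1}\cdots T_{c_p}}.$$
The frame has **cost at most $b$** if the normalized Wronskian of all its blocks satisfies $\max_{D_{t-w}}|\Delta|\ge e^{-b}$.

Cauchy's estimate on a disc of radius $1/M$ gives $|P_j^{(k)}|\le e\,k!\,M^k|P_j|\le M^{2K-1}|P_j|$ for $0\le k<K$. Hence
$$|S_c^{(k)}/T_c|\le1/K\quad\text{on }D_t,\qquad0\le k<K.\tag{10}$$
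We use three consequences.

**(F1)** Every minor of the matrix $(S_c^{(k)}/T_c)$ has modulus at most $1$ on $D_t$.

**(F2)** The blocks of a frame of cost at most $b$ can be ordered so that every initial segment has cost at most $b$. Indeed, expand $\Delta$ along its last row at a point where $|\Delta|\ge e^{-b}$. By (10), some block can be removed without decreasing the modulus at this point. Place that block last and repeat.

**(F3)** A frame of cost at most $b\in[1,M]$ is a frame of cost at most $Q^Cb$ on every smaller disc $D_{t'}$, $t'\ge t_*$. To see this, evaluate $\Delta$ at the real point of Remark 4.3 and use (8).

### A dichotomy

Put $\epsilon=w/24$ and $s_0=K^{-2}Q^{-C_1}$, where $C_1$ is a large absolute constant. Two sets of indices $X_1,X_2$ are **$H$-separated in $D_t$** if $D_{t-w}$ contains a disc of radius $s_0$ on which $|h_i'-h_j'|\ge H$ for all $i\in X_1$ and $j\in X_2$.

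**Lemma 6.2.** *For every $H\ge1$ and every non-empty set of indices $Y$, one of the following holds.*

*(i) $Y$ has a partition into two sets, each of size at least $\epsilon|Y|$, which are $H$-separated in $D_t$.*

*(ii) For some $i_0\in Y$, at least half of the indices $j\in Y$ satisfy $|h_j'-h_{i_0}'|\le6KH$ throughout $D_{t-(J+2)w}$.*

*Proof.* Let $\mathcal C_k$ be the circle $|z|=t-(k+1)w$, for $1\le k\le J+1$, with arc length normalized to total mass one. Put $g_{ij}=h_i'-h_j'$.

For each pair with $\max_{D_{t-w}}|g_{ij}|\ge1$, apply Lemma 4.2 to $g_{ij}/(2M)$ with $b=2m$. This gives at most $K^2N$ zeros in total, with $N\le Q^C$. Call a point of one of the circles *regular* if it is at distance at least $2s$ from these zeros, where $s=\epsilon/(CK^2N)$. For $C$ large, the points which are not regular have measure at most $\epsilon$ on each circle.

Suppose $z$ is regular and $|g_{ij}(z)|\ge2H$. Then $|g_{ij}'/g_{ij}|\le3N/s$ on $D(z,s)$. Hence $|g_{ij}|\ge H$ on $D(z,s/(6N))$, which contains $D(z,s_0)$ when $C_1$ is large.

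At a regular point $z$, join $i,j\in Y$ by an edge if $|g_{ij}(z)|<2H$. Suppose every component of this graph has size at most $(1-\epsilon)|Y|$. Then the components can be divided into two groups of total size at least $\epsilon|Y|$ each. For the first group, take one component of at least that size if there is one, and otherwise add components until that size is first reached. By the previous paragraph, (i) holds.

So assume that at every regular point some component has size greater than $(1-\epsilon)|Y|$. Then at such a point $|g_{ij}|\le2KH$ for all but a fraction $2\epsilon$ of the ordered pairs.

Let $\beta_k(i,j)$ be the measure of the part of $\mathcal C_k$ where $|g_{ij}|>2KH$. Its average over $i,j\in Y$ and $k\le J$ is at most $3\epsilon$. By Markov's inequality there is $i_0\in Y$ such that at least half of the $j\in Y$ satisfy
$$\frac1J\sum_{k\le J}\beta_k(i_0,j)\le6\epsilon.$$

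Fix such a $j$. The function $\varphi=\log^+\big(|g_{i_0j}|/(2KH)\big)$ is subharmonic and at most $m$. The Poisson kernel of $\mathcal C_k$ is at most $2/w$ at points of $\mathcal C_{k+1}$, so
$$\max_{\mathcal C_{k+1}}\varphi\le\frac2w\,\beta_k(i_0,j)\max_{\mathcal C_k}\varphi.$$
Iterating, and bounding the geometric mean by the arithmetic mean, we get
$$\max_{\mathcal C_{J+1}}\varphi\le(12\epsilon/w)^Jm=2^{-J}m\le1.$$
By the maximum principle, $|g_{i_0j}|\le2eKH\le6KH$ inside $\mathcal C_{J+1}$. This is (ii). ∎

### Combining separated sets

**Lemma 6.3.** *There is an absolute constant $C_2$ with the following property. Let disjoint non-empty sets $X_1,X_2$ have frames on $D_t$ of cost at most $b\in[1,M]$. Suppose they are $H$-separated in $D_t$, where $H\ge K^5Q^{C_2}b$. Then the union of the two frames has cost at most $Q^{C_2}b$.*

*Proof.* Order both frames as in (F2). Apply Lemma 4.2 to the normalized Wronskians $f$ of all their non-empty initial segments. This gives at most $KN$ zeros $a$, where $N=C_0b/w^3$.

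Let $D(z_0,s_0)$ be the disc of separation and put $s=s_0/(8KN)$. The average of $1/|z-a|$ over $D(z_0,s_0/2)$ is at most $4/s_0$. So some point $z_1$ of that disc satisfies
$$\sum_a\frac1{|z_1-a|}\le\frac1{2s}.$$
Every zero is then at distance at least $2s$ from $z_1$, and $\sum_a1/|z-a|\le1/s$ on $D(z_1,s)$. Consequently each of the functions $f$ satisfies
$$|f|\ge s^N,\qquad|f'/f|\le3/s\qquad\text{on }D(z_1,s).\tag{11}$$

Let $W_{i,j}$ be the Wronskian of the sums of the first $i$ blocks of $X_1$ and the first $j$ blocks of $X_2$. For $i,j\ge1$ put
$$\lambda_{i,j}=\frac{W_{i,j}W_{i-1,j-1}}{W_{i,j-1}W_{i-1,j}},\qquad\text{so that}\qquad W_{i,j}=W_{i,0}W_{0,j}\prod_{i'\le i,\ j'\le j}\lambda_{i',j'}.\tag{12}$$
By (2), $\lambda_{i,j}$ is, up to sign, the logarithmic derivative of $W_{i,j-1}/W_{i-1,j}$. Substituting (12) gives
$$\pm\lambda_{i,j}=\Big(\log\frac{W_{i,0}}{W_{i-1,0}}\Big)'-\Big(\log\frac{W_{0,j}}{W_{0,j-1}}\Big)'+\sum_{j'<j}\frac{\lambda_{i,j'}'}{\lambda_{i,j'}}-\sum_{i'<i}\frac{\lambda_{i',j}'}{\lambda_{i',j}}.\tag{13}$$
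Each $T_c'/T_c$ is one of the derivatives $h_k'$, $k\in c$. So by (11), the first two terms together differ by at most $12/s$ from $h_{k_1}'-h_{k_2}'$, for some $k_1\in X_1$ and $k_2\in X_2$. The modulus of $h_{k_1}'-h_{k_2}'$ lies between $H$ and $2M$ on $D(z_1,s)$.

Let $\Omega_k=D\big(z_1,s(1-\frac k{2K})\big)$. We prove by induction on $k=i+j\le K$ that
$$1\le|\lambda_{i,j}|\le3M\ \text{ on }\Omega_k,\qquad|\lambda_{i,j}'/\lambda_{i,j}|\le CKm/s\ \text{ on }\Omega_{k+1}.$$
By (11) and the claim for smaller $k$, the denominators in (12) and (13) do not vanish on $\Omega_k$. On this disc, the right side of (13) differs from $h_{k_1}'-h_{k_2}'$ by at most
$$CK^2m/s\le K^5Q^Cb\le H/2,$$
provided $C_2$ is large. This proves the first bound. The second follows from the gradient estimate for the harmonic function $\log|\lambda_{i,j}|$, which takes values in $[0,2m]$ on $\Omega_k$. In particular its constant does not grow with $k$.

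Thus $|\lambda_{i,j}(z_1)|\ge1$ for all $i,j$. By (11) and (12), the normalized Wronskian of the union has modulus at least $s^{2N}$ at $z_1$. The lemma follows from (8). ∎

### Adding one large block

The next lemma is the step which depends on positivity. Its use of a small Wronskian on a well chosen circle resembles the proof of [EXZ26, Proposition 2.2].

**Lemma 6.4.** *Let $Km\le b\le M$ and $t-2w\ge t_*$. Let $X_1$, possibly empty, have a frame on $D_t$ of cost at most $b$. Let $X_0$ be disjoint from $X_1$, and suppose that some $i_0\in X_0$ satisfies $|h_j'-h_{i_0}'|\le b$ on $D_t$ for all $j\in X_0$. Then $X_0\cup X_1$ has a frame on $D_{t-2w}$ of cost at most $Q^Cb$.*

*Proof.* Make $X_0$ a single block, with sum $S_0$. Choose $i\in X_0$ with $P_i(0)$ largest, and put $T_0=M^{3K}e^{2b}P_i$. Then (9) holds. By positivity,
$$S_0/T_0\ge e^{-5b}\quad\text{on the real axis}.\tag{14}$$
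If $X_1$ is empty we are done. Otherwise let $S_1,\dots,S_p$ be the sums of its blocks.

Let $\Delta_*$ be the normalized Wronskian of all $p+1$ blocks. Let $W_k$ and $\Delta_k$ be the Wronskian and the normalized Wronskian with block $k$ omitted. By Remark 4.3 and (8), some $x\in[-\frac14,\frac14]$ satisfies $|\Delta_0(x)|\ge\exp(-Q^Cb)$.

Expanding a determinant with a repeated row gives
$$\sum_{k=0}^p(-1)^k\,\frac{S_k}{T_k}\,\Delta_k=0.$$
All terms are real at $x$, and $0<S_k(x)/T_k(x)\le1/K$ by (10). In view of (14), there is $k\ge1$ such that
$$(-1)^{k-1}\Delta_k(x)\Delta_0(x)>0,\qquad|\Delta_k(x)|\ge e^{-5b}|\Delta_0(x)|.\tag{15}$$

So Lemma 4.2 applies to both $\Delta_0$ and $\Delta_k$, with $Q^Cb$ in place of $b$. Let $\mathcal C$ be the circle of Remark 4.3 for these two functions. A point $a$ at distance at least $s$ from $\mathcal C$ satisfies $\int_{\mathcal C}|dz|/|z-a|\le C\log(1/s)$. Hence Lemma 4.2 and (8) give a number $b_1\in[1,Q^Cb]$ such that
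$$\min_{\mathcal C}|\Delta_0\Delta_k|\ge e^{-b_1},\qquad\int_{\mathcal C}\Big(\Big|\frac{\Delta_0'}{\Delta_0}\Big|+\Big|\frac{\Delta_k'}{\Delta_k}\Big|\Big)|dz|\le b_1.\tag{16}$$

Suppose first that $|\Delta_*|\ge e^{-b_1}$ somewhere on $\mathcal C$. By Remark 4.3 and (8), $|\Delta_*|\ge\exp(-Q^Cb)$ at some point of $[-\frac14,\frac14]$. So the $p+1$ blocks form the required frame.

Suppose instead that $|\Delta_*|<e^{-b_1}$ throughout $\mathcal C$. Let $\Delta_{0k}$ be the normalized Wronskian with both blocks $0$ and $k$ omitted. By (2), (F1) and (16),
$$\Big|\Big(\log\frac{W_k}{W_0}\Big)'\Big|=\Big|\frac{\Delta_*\Delta_{0k}}{\Delta_0\Delta_k}\Big|\le1\quad\text{on }\mathcal C.$$
Now $W_k/W_0=(T_0/T_k)(\Delta_k/\Delta_0)$, and $g=\log(T_0/T_k)$ is holomorphic on $D_t$. By (16),
$$\int_{\mathcal C}|g'|\,|dz|\le b_2:=b_1+2\pi.$$
The mean value property and the maximum principle give $|g-g(0)|\le b_2$ inside $\mathcal C$.

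Merge blocks $0$ and $k$. Assign to the new block the function $e^{b_2}T$, where $T$ is whichever of $T_0,T_k$ is larger at the origin. Then (9) holds on $D_{t-2w}$. The Wronskian of the new frame is
$$W(S_1,\dots,S_k+S_0,\dots,S_p)=W_0+(-1)^{k-1}W_k.$$
By (15), the two terms have the same sign at $x$. So the new normalized Wronskian has modulus at least
$$e^{-b_2}\min\big(|\Delta_0(x)|,|\Delta_k(x)|\big)\ge\exp(-Q^Cb)$$
at $x$. ∎

### Proof of Proposition 6.1

For $0\le\ell\le L$ put
$$t_\ell=t_*+\gamma/2-\ell(J+4)w,\qquad b_\ell=\Gamma^{\ell+1}.$$
We claim that every non-empty set of at most $(3/2)^\ell$ indices has a frame on $D_{t_\ell}$ of cost at most $b_\ell$.

For $\ell=0$ take $T=M^{3K}P_j$. The cost is $3Km\le\Gamma$.

Assume the claim for some $\ell<L$. Put $k=(3/2)^\ell$, let $|X|\le3k/2$, and set
$$b'=Q^{C_2/\epsilon}b_\ell,\qquad H=K^5Q^{C_2}b'.$$
Start with $Y=X$. As long as $|Y|>k$ and alternative (i) of Lemma 6.2 holds for $Y$ in $D_{t_\ell}$, set aside the smaller part and continue with the larger one. Each part set aside has between $\epsilon k$ and $k$ elements. So the process stops after at most $1/\epsilon$ steps, and there are two cases.

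*The process stops with $|Y|\le k$.* Every piece of $X$ has a frame on $D_{t_\ell}$ of cost at most $b_\ell$. Reunite the pieces in reverse order by Lemma 6.3. Each step multiplies the bound on the cost by $Q^{C_2}$. This bound never exceeds $b'$, so the separation $H$ suffices at every step. By (F3), $X$ has a frame on $D_{t_{\ell+1}}$ of cost at most $Q^Cb'$.

*The process stops with $|Y|>k$.* Alternative (ii) gives a set $X_0\subset X$ with $|X_0|>k/2$, and an index $i_0\in X_0$, such that $|h_j'-h_{i_0}'|\le6KH$ on $D_{t_\ell-(J+2)w}$ for all $j\in X_0$. Discard the splitting made so far. The set $X_1=X\setminus X_0$ has at most $k$ elements. By the claim and (F3), it has a frame on $D_{t_\ell-(J+2)w}$ of cost at most $Q^Cb_\ell$. Lemma 6.4, with $b=6KHQ^C$, gives a frame for $X$ on $D_{t_{\ell+1}}$.

In both cases, all costs and all parameters $b$ that occur are at most $K^6Q^{C/w}b_\ell$. Since $K\le Q^{1/w}$, a large enough $C_3$ makes this at most $b_{\ell+1}\le M$. This justifies the use of the lemmas and proves the claim.

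Take the resulting frame for the set of all indices on $D_{t_L}$, where $t_L=t_*+(J+4)w$. Its block sums add up to $1$. So we may replace any column $c$ of the Wronskian by $(1,0,\dots,0)^{\mathsf T}$ without changing the determinant. By (F1),
$$|T_c\Delta|\le1\quad\text{on }D_{t_L}.$$
On the circle of Remark 4.3 we have $|\Delta|\ge\exp(-Q^Cb_L)$. This circle surrounds $D_{t_*}$. The maximum principle gives $\log|T_c|\le Q^Cb_L\le\Gamma^{L+2}$ on $D_{t_*}$ for every block $c$. Together with (9), this proves (7). ∎

### Removing the bound on the derivatives

Let $P_j$ be as in Theorem 3.3, with $P_1(0)$ the largest of the values $P_j(0)$. Put
$$U(t)=K+\max_j\max_{D_t}\log^+|P_j|,\qquad u(t)=\log U(t).$$
We first show that for $\frac12\le t<t+2\gamma<1$,
$$u(t)\le C\gamma^{-1}(\log K)^2\log^2\big(u(t+2\gamma)/\gamma\big).\tag{17}$$

Write $U=U(t+2\gamma)$ and $y_j=U-\log P_j(0)$. Harnack's inequality gives
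$$\gamma y_j/4\le U-\log|P_j|\le4y_j/\gamma\quad\text{on }D_{t+3\gamma/2}.$$
Since $P_1(0)\ge1/K$, we have $y_1\le2U$. If $y_j\ge40U/\gamma^2$, it follows that $|P_j/P_1|\le e^{-2U}\le1/(2K)$ on this disc.

Add all such $P_j$ to $P_1$. This multiplies $P_1$ by a function within $\frac12$ of $1$. So on $D_{t+3\gamma/2}$ the new family has no zeros, is positive on the real axis and sums to $1$. Each of its members $P$ satisfies $\big|\log|P|\big|\le CU/\gamma^3$ there. Their logarithmic derivatives are therefore at most $M=CU/\gamma^4$ on $D_{t+\gamma}$.

Apply Proposition 6.1 to the new family. Each original function is at most twice as large in modulus as some new one, and $\log M\le Cu(t+2\gamma)/\gamma$. This proves (17).

Finally, fix $\alpha\in[\frac12,1)$ and put $\alpha'=(1+\alpha)/2$. Choose $t\in[\alpha,\alpha']$ maximizing $(\alpha'-t)^2u(t)$, and put $\gamma=(\alpha'-t)/4>0$. Maximality gives $u(t+2\gamma)\le4u(t)$. By (17), the number $\kappa=\gamma^2u(t)$ satisfies
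$$\kappa\le C\gamma(\log K)^2\log^2(4\kappa/\gamma^3)\le C(\log K)^2\big(1+(\log^+\kappa)^2\big),$$
since $\gamma\log^2(1/\gamma)$ is bounded. Hence $\kappa\le C(\log K\log\log K)^2$. Using maximality once more,
$$u(\alpha)\le\frac{16\kappa}{(\alpha'-\alpha)^2}\le\frac{C(\log K\log\log K)^2}{(1-\alpha)^2}.$$
This proves Theorem 3.3. ∎
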